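\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tn}{\mathscr{T}_{n}(h_0)}
\newcommand{\Un}{\mathscr{U}_{n}}
\newcommand{\Perg}{\mathbb{P}_{\mathrm{erg}}}
\newcommand{\vi}{\mathbf{i}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vR}{\mathbf{R}}

\title{Universally Typical Sets for Finite-Alphabet\\
Ergodic Sources on $\Z^d$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kr\"uger, Mont\'ufar, Seiler and Siegmund-Schultze proved that, over a finite
alphabet $\A$ and for $0<h_0\le\log|\A|$, a threshold on the empirical block
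entropy defines sets of $d$-dimensional arrays which grow at exponential rate
$h_0$ and eventually contain almost every sample of every ergodic source of
entropy rate below $h_0$, and that no smaller rate suffices. We give a short
proof of the whole theorem, with the same sets. One inequality, valid for every
individual array, replaces the packing lemma, the typical sampling sets, the
empirical-entropy theorem and the Shannon--McMillan--Breiman theorem. The only
limit theorem needed from ergodic theory is the convergence of the frequencies
of words of one fixed size.
\end{abstract}

\section{INTRODUCTION}

A sequence of sets of words is typical for a source if it captures the output
with probability tending to one. For a known ergodic source with a finite
alphabet, typical sets of nearly minimal size come from the asymptotic
equipartition property, due to Shannon~\cite{Shannon},
McMillan~\cite{McMillan} and, in its almost-sure form, Breiman~\cite{Breiman}.
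Ornstein and Weiss~\cite{OW83} carried this Shannon--McMillan--Breiman (SMB)
theorem over to a class of amenable groups containing $\Z^d$.

To compress an unknown source one needs sets that are typical for all ergodic
sources below a given entropy rate at once. Such sets can be read off from
universal codes, for instance those of Ziv and Lempel~\cite{ZL} and Neuhoff and
Shields~\cite{NS} in one dimension, or those of Ornstein and
Shields~\cite{OS}, who note that their results extend to random fields.
Kr\"uger, Mont\'ufar, Seiler and Siegmund-Schultze~\cite[Theorem~3.1]{KMSS}
showed that a very direct rule works in every dimension: cut the sample into
cubes of logarithmic volume, and accept it if the empirical distribution of
their contents has small entropy.

Their proof, the only one of the full statement known to us, follows the
one-dimensional theory of Ornstein and Weiss~\cite{OW90} as presented by
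Shields~\cite{Shields}. A packing lemma and the equipartition property produce
small libraries of blocks. A coding argument and the SMB theorem show that
smaller libraries fail. Together these imply that the empirical entropy per
site converges to the entropy rate, and the theorem follows. The difficulty is
that the cubes grow with the sample, so the ergodic theorem does not apply
directly to their frequencies. Jensen's inequality bounds the empirical entropy
in expectation, as in D\k{e}bowski~\cite{Debowski}, but this alone gives no
almost-sure bound.

We avoid the difficulty by comparing two statistics of the same array. Up to a
boundary term, the entropy per site of its large non-overlapping blocks is at
most that of its small overlapping blocks. The small size can be kept fixed,
and then the ergodic theorem does apply. The comparison is an instance of the
averaging argument in Misiurewicz's proof of the variational
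principle~\cite{Mis}; related comparisons of aligned and non-aligned blocks of
sequences appear in the theory of finite-state dimension~\cite{KS,Shen}. Our
contribution is the observation that this argument, applied to the sample
itself, makes all the intermediate results of~\cite{KMSS} unnecessary for their
main theorem. The other two steps use classical ideas. We count by the method
of types~\cite{CK}, as does~\cite{KMSS}, and we obtain the converse from
H\"older's inequality, in the manner of strong converses based on R\'enyi
entropy (cf.~\cite{Arimoto}).

\section{SETTINGS}

We mostly keep the notation of~\cite{KMSS}. Fix $d\ge1$ and a finite alphabet
$\A$ with at least two letters. Put $\Lambda_n=\{0,\dots,n-1\}^d$,
$\Sigma=\A^{\Z^d}$ and $\Sigma^n=\A^{\Lambda_n}$. The restriction of an array
$x$ to a set $B$ of sites is $x_B$, and $x^n=x_{\Lambda_n}$. The shifts act by
$(\sigma_\vr x)(\vi)=x(\vi+\vr)$. We write $H$ for Shannon entropy, take $\log$
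to base $2$, and set $\log0=-\infty$.

Let $\Perg$ be the set of shift-invariant ergodic probability measures on
$\Sigma$. For $\mu\in\Perg$, the law of $x^n$ is $\mu^n$, and the entropy rate
is $h(\mu)=\lim_n n^{-d}H(\mu^n)$. In particular, independent letters with a
common law $p$ form an ergodic source of entropy rate $H(p)$.

An array $x\in\Sigma$ has \emph{non-overlapping} and \emph{overlapping}
empirical distributions
\[
\tilde\mu_x^{k,n}=\frac1{\lfloor n/k\rfloor^d}
 \sum_{\vr\in k\cdot\Lambda_{\lfloor n/k\rfloor}}\delta_{(\sigma_\vr x)^k}
 \quad(1\le k\le n),
\qquad\quad
\bar\mu_x^{m,\ell}=\frac1{\ell^d}\sum_{\vi\in\Lambda_\ell}
 \delta_{(\sigma_\vi x)^m}\quad(m,\ell\ge1),
\]
where $\delta_a$ is the unit mass at $a$. The first depends only on $x^n$, and
we use it for arrays in $\Sigma^n$ as well. For the second, the pointwise
ergodic theorem~\cite{Wiener,Lind} states that for every $\mu\in\Perg$ and
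every fixed $m$,
\begin{equation}\label{erg}
\lim_{\ell\to\infty}\bar\mu_x^{m,\ell}=\mu^m\qquad\text{for $\mu$-almost every }x.
\end{equation}
Remark~\ref{birkhoff} recalls how this follows in a few lines from the
one-dimensional ergodic theorem.

Entropy is a continuous and concave function of a distribution on a finite set.
It is also subadditive, which we use in the following form. If $Y$ is a random
array and the finite sets $B_1,\dots,B_N$ cover all but at most $u$ sites of a
finite set $B$, then
\begin{equation}\label{sub}
H(Y_B)\le\sum_{j=1}^N H(Y_{B_j})+u\log|\A|.
\end{equation}
Indeed, $Y_B$ is a function of the $Y_{B_j}$ and of at most $u$ further
letters. The $B_j$ need not lie inside $B$.

\section{RESULTS}

We prove the following statement, which is Theorem~3.1 of~\cite{KMSS}.

\begin{theorem}[Universally typical sets]\label{main}
Let $0<h_0\le\log|\A|$. With
$k=k(n)=\big\lfloor(\tfrac12\log_{|\A|}n^d)^{1/d}\big\rfloor$, define
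\[
\Tn=\big\{x\in\Sigma^n: H(\tilde\mu_x^{k,n})\le k^dh_0\big\},
\]
and put $\Tn=\Sigma^n$ for the finitely many $n$ with $k=0$.
\begin{enumerate}
\item[a)] If $\mu\in\Perg$ and $h(\mu)<h_0$, then $\mu$-almost surely
$x^n\in\Tn$ for all large $n$, and $\mu^n(\Tn)\to1$.
\item[b)] $\lim_{n}n^{-d}\log|\Tn|=h_0$.
\item[c)] If sets $\Un\subset\Sigma^n$ satisfy
$\liminf_n n^{-d}\log|\Un|<h_0$, then $\liminf_n\mu^n(\Un)=0$ for some
$\mu\in\Perg$ with $h(\mu)<h_0$. If even $\limsup_n n^{-d}\log|\Un|<h_0$, this
$\mu$ can be chosen so that $\mu$-almost surely $x^n\notin\Un$ for all
large~$n$.
\end{enumerate}
\end{theorem}

The proof rests on one lemma, in which no source appears.

\begin{lemma}[Block comparison]\label{compare}
Let $1\le m\le k\le n$ and $\ell=k\lfloor n/k\rfloor$. Every $x\in\Sigma$
satisfies
\begin{equation}\label{key}
\frac{H(\tilde\mu_x^{k,n})}{k^d}\le\frac{H(\bar\mu_x^{m,\ell})}{m^d}
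+\frac{dm}{k}\log|\A|.
\end{equation}
\end{lemma}

The error term does not involve $n$. This is what allows $k$ to grow with the
sample while $m$ stays fixed.

\begin{proof}[Proof of Lemma~\ref{compare}]
Let $Y=\sigma_\vR x$ with $\vR$ uniform on $k\cdot\Lambda_{\lfloor n/k\rfloor}$,
so that $Y_{\Lambda_k}$ has law $\tilde\mu_x^{k,n}$. For $\vs\in\Lambda_k$ let
$q_\vs$ be the law of $(\sigma_\vs Y)^m$, the word that $Y$ shows in the window
$\Lambda_m+\vs$. Each site of $\Lambda_\ell$ is uniquely a sum $\vr+\vs$ with
$\vr\in k\cdot\Lambda_{\lfloor n/k\rfloor}$ and $\vs\in\Lambda_k$. Hence the
average of the $q_\vs$ is $\bar\mu_x^{m,\ell}$, and by concavity
\[
\sum_{\vs\in\Lambda_k}H(q_\vs)\le k^dH(\bar\mu_x^{m,\ell}).
\]
Split $\Lambda_k$ into its $m^d$ residue classes modulo $m\Z^d$. Some class $S$
carries at most a fraction $m^{-d}$ of this sum. If all coordinates of
$\vi\in\Lambda_k$ are at least $m$, then the cube $\vi-\Lambda_m$ lies in
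$\Lambda_k$ and meets every residue class, so $\vi\in\Lambda_m+\vs$ for some
$\vs\in S$. Thus the windows $\Lambda_m+\vs$, $\vs\in S$, cover all but at most
$dmk^{d-1}$ sites of $\Lambda_k$. By~\eqref{sub},
\[
H(\tilde\mu_x^{k,n})\le\sum_{\vs\in S}H(q_\vs)+dmk^{d-1}\log|\A|
\le\frac{k^d}{m^d}H(\bar\mu_x^{m,\ell})+dmk^{d-1}\log|\A|.\qedhere
\]
\end{proof}

\section{PROOFS}

\begin{proof}[Proof of Theorem~\ref{main}]
The choice of $k$ gives $k\to\infty$ and $|\A|^{k^d}\le n^{d/2}$. In particular
$k\le n$ and $k/n\to0$. We consider only $n$ with $k\ge1$.

\medskip
1. \emph{Typicality.}
Let $\mu\in\Perg$ have $h(\mu)<h_0$, and fix $m$ with $H(\mu^m)<m^dh_0$. As
$n\to\infty$, both $k$ and $\ell=k\lfloor n/k\rfloor\ge k$ tend to infinity.
By~\eqref{erg} and the continuity of $H$, the right side of~\eqref{key} tends
almost surely to $H(\mu^m)/m^d<h_0$. So almost surely $x^n\in\Tn$ for all large
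$n$, and bounded convergence gives $\mu^n(\Tn)\to1$. This is~a).

\medskip
2. \emph{Cardinality.}
Sort the arrays $x\in\Tn$ into nonempty classes $D_q$ according to the value
$q$ of $\tilde\mu_x^{k,n}$. Each $q$ is determined by
$|\A|^{k^d}\le n^{d/2}$ counts between $0$ and $n^d$, so there are at most
$(n^d+1)^{n^{d/2}}$ classes.

Let $Y$ be uniform on one class $D_q$, and consider the
$N=\lfloor n/k\rfloor^d$ blocks $\Lambda_k+\vr$,
$\vr\in k\cdot\Lambda_{\lfloor n/k\rfloor}$. Permuting their contents preserves
$D_q$, so the $N$ words of $Y$ in these blocks have a common law. That law is
the expectation of $\tilde\mu_Y^{k,n}$, which is $q$. The blocks miss at most
$dkn^{d-1}$ sites of $\Lambda_n$, so~\eqref{sub} gives
\[
\log|D_q|=H(Y)\le NH(q)+dkn^{d-1}\log|\A|.
\]
Since $NH(q)\le Nk^dh_0\le n^dh_0$, summing $|D_q|$ over the classes yields
\begin{equation}\label{count}
\frac{\log|\Tn|}{n^d}\le h_0+\frac{dk}{n}\log|\A|+\frac{\log(n^d+1)}{n^{d/2}}
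=h_0+o(1).
\end{equation}

\medskip
3. \emph{Converse.}
Given $\Un$ as in c), choose $h_1\in(0,h_0)$ such that $|\Un|\le2^{h_1n^d}$ for
infinitely many $n$, and for all large $n$ if the $\limsup$ hypothesis holds.
By continuity there is a distribution $p$ on $\A$ with $h_1<H(p)<h_0$. Let
$\mu=p^{\otimes\Z^d}$, so that $\mu\in\Perg$ and $h(\mu)<h_0$. For those $n$
and any $t>0$, H\"older's inequality gives
\[
\mu^n(\Un)^{1+t}\le|\Un|^t\sum_{a\in\Sigma^n}\mu^n(\{a\})^{1+t}
\le\varphi(t)^{n^d},
\qquad\text{where}\quad
\varphi(t)=2^{th_1}\sum_{b\in\A}p(b)^{1+t}.
\]
As $\varphi(0)=1$ and $\varphi'(0)=(h_1-H(p))\ln2<0$, we can fix $t>0$ with
$\varphi(t)<1$. Then $\mu^n(\Un)$ decays exponentially in $n^d$ along those
$n$. This is the first claim of~c), and the Borel--Cantelli lemma gives the
second.

Finally, if $\liminf_n n^{-d}\log|\Tn|$ were less than $h_0$, then c) with
$\Un=\Tn$ would contradict~a). Together with~\eqref{count}, this proves~b).
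\end{proof}

\begin{remark}\label{birkhoff}
The standard fact~\eqref{erg} needs no multidimensional covering lemma either.
It follows from Birkhoff's theorem by an argument of Maker~\cite{Maker}. Let
$M_{j,\ell}\,g=\ell^{-1}\sum_{i=0}^{\ell-1}g\circ\sigma_{i\mathbf e_j}$ be the
average along the $j$th axis. For bounded measurable $g$, Birkhoff's theorem
says that $M_{j,\ell}\,g$ converges almost surely to a function with the same
integral as $g$. Suppose that uniformly bounded measurable functions $g_\ell$
converge almost surely to $g$, and put $G_K=\sup_{\ell\ge K}|g_\ell-g|$. Then
\[
\int\limsup_\ell|M_{j,\ell}(g_\ell-g)|\,d\mu
\le\int\lim_\ell M_{j,\ell}\,G_K\,d\mu=\int G_K\,d\mu
\xrightarrow{K\to\infty}0,
\]
so $M_{j,\ell}\,g_\ell$ also converges almost surely. Applying this $d$ times
shows that the cube averages $M_{d,\ell}\cdots M_{1,\ell}\,f$ of a bounded
measurable $f$ converge almost surely. A unit shift changes them by
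$O(1/\ell)$, so the limit is shift-invariant. By ergodicity and bounded
convergence it equals $\int f\,d\mu$. Taking for $f$ the indicators of the
events $\{x^m=a\}$, $a\in\Sigma^m$, gives~\eqref{erg}.
\end{remark}

\section{CONCLUSIONS}

Universal typicality requires only an upper bound on the empirical entropy, and
Lemma~\ref{compare} supplies it from concavity and subadditivity. We neither
use nor reprove the matching lower bound of~\cite[Theorem~3.6]{KMSS} or the
sampling result~\cite[Theorem~3.5]{KMSS}.

The proof also shows how little depends on the block size. Step~1 works for any
$k(n)\to\infty$ with $k(n)\le n$, and Step~2 gives the bound $h_0+o(1)$
whenever $|\A|^{k^d}\log n=o(n^d)$. Theorem~\ref{main} therefore holds for
every block size meeting these conditions. This includes the sizes
$k=\lfloor(c\log_{|\A|}n^d)^{1/d}\rfloor$, $0<c<1$, considered in~\cite{KMSS}.

\begin{thebibliography}{99}\small

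\bibitem{Arimoto} S. Arimoto: On the converse to the coding theorem for
discrete memoryless channels. IEEE Trans. Inform. Theory 19 (1973), 357--359.

\bibitem{Breiman} L. Breiman: The individual ergodic theorem of information
theory. Ann. Math. Statist. 28 (1957), 809--811.

\bibitem{CK} I. Csisz\'ar and J. K\"orner: Information Theory: Coding Theorems
for Discrete Memoryless Systems. Academic Press, 1981.

\bibitem{Debowski} \L. D\k{e}bowski: Consistency of the plug-in estimator of
the entropy rate for ergodic processes. arXiv:1601.06014 (2016).

\bibitem{KS} A. Kozachinskiy and A. Shen: Automatic Kolmogorov complexity,
normality, and finite-state dimension revisited. J. Comput. System Sci. 118
(2021), 75--107.

\bibitem{KMSS} T. Kr\"uger, G. Mont\'ufar, R. Seiler, and
R. Siegmund-Schultze: Universally typical sets for ergodic sources of
multidimensional data. Kybernetika 49 (2013), 868--882. arXiv:1105.0393.

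\bibitem{Lind} E. Lindenstrauss: Pointwise theorems for amenable groups.
Invent. Math. 146 (2001), 259--295.

\bibitem{Maker} P. T. Maker: The ergodic theorem for a sequence of functions.
Duke Math. J. 6 (1940), 27--30.

\bibitem{McMillan} B. McMillan: The basic theorems of information theory.
Ann. Math. Statist. 24 (1953), 196--219.

\bibitem{Mis} M. Misiurewicz: A short proof of the variational principle for a
$\Z_+^N$ action on a compact space. Publications des s\'eminaires de
math\'ematiques et informatique de Rennes, no.~S4 (1975), article~18.

\bibitem{NS} D. L. Neuhoff and P. C. Shields: Simplistic universal coding.
IEEE Trans. Inform. Theory 44 (1998), 778--781.

\bibitem{OS} D. S. Ornstein and P. C. Shields: Universal almost sure data
compression. Ann. Probab. 18 (1990), 441--452.

\bibitem{OW83} D. S. Ornstein and B. Weiss: The Shannon--McMillan--Breiman
theorem for a class of amenable groups. Israel J. Math. 44 (1983), 53--60.

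\bibitem{OW90} D. S. Ornstein and B. Weiss: How sampling reveals a process.
Ann. Probab. 18 (1990), 905--930.

\bibitem{Shannon} C. E. Shannon: A mathematical theory of communication.
Bell System Tech. J. 27 (1948), 379--423, 623--656.

\bibitem{Shen} A. Shen: Conditional normality and finite-state dimensions
revisited. arXiv:2403.01534 (2024).

\bibitem{Shields} P. C. Shields: The Ergodic Theory of Discrete Sample Paths.
Graduate Studies in Mathematics 13, American Mathematical Society, 1996.

\bibitem{Wiener} N. Wiener: The ergodic theorem. Duke Math. J. 5 (1939), 1--18.

\bibitem{ZL} J. Ziv and A. Lempel: Compression of individual sequences via
variable-rate coding. IEEE Trans. Inform. Theory 24 (1978), 530--536.

\end{thebibliography}

\end{document}
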